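# Inductive Inference of Sliding Surfaces: A Three-Quarters Power Law in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A switching surface for a variable structure system in $\mathbb R^n$ is to be learned from states at which its Lyapunov inequality fails. Suppose that the admissible normals contain a cap of radius $\gamma$ and that the oracle may report any failing state. This paper shows that the optimal number of failed queries is $\gamma^{-(3/4+o(1))n}$, where first $\gamma\to0$ and then $n\to\infty$. In this model the logarithmic bound proposed by Lemmon is unattainable for every $n\ge4$. More generally, for an oracle that returns a disjunction of a fixed number $k\ge2$ of linear inequalities in $d$ unknowns, the exponent is $(1-2^{-k}+o(1))d$ in the same limit. The upper bounds count queries, not computation. They follow from a new incidence theorem for points and flats of codimension $k$.

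## 1 Introduction

Consider the variable structure system [16]

$$\dot{\mathbf x}=\begin{cases}f^-(\mathbf x)&\text{if }\mathbf s\cdot\mathbf x>0,\\ f^+(\mathbf x)&\text{if }\mathbf s\cdot\mathbf x<0,\end{cases}\tag{1}$$

where $\mathbf x\in\mathbb R^n$, the fields $f^\pm$ are smooth and unknown, and the designer chooses the normal $\mathbf s\neq0$ of the switching surface. Call $\mathbf s$ **certified** if

$$(\mathbf s\cdot\mathbf x)(\mathbf s\cdot\dot{\mathbf x})<0\quad\text{whenever }\mathbf s\cdot\mathbf x\ne0.\tag{2}$$

The plant has **margin** $\gamma$ if all unit vectors within distance $\gamma$ of some unit vector are certified.

Lemmon [8] posed the problem of finding a certified normal by inductive inference. A protocol proposes normals, and an oracle either accepts the proposal or reports a state violating (2), together with its velocity. Let $Q_n(\gamma)$ be the least expected number of failed queries that a protocol can guarantee, over all plants of margin $\gamma$ and all choices of the reported states. Exhaustive search gives $Q_n(\gamma)=O_n(\gamma^{-(n-1)})$. Theorem 3 of [8] asserts that an ellipsoid method needs only $O_n(\log(1/\gamma))$ failures.

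The principal result of this paper is that

$$Q_n(\gamma)=\gamma^{-(3/4+o(1))n}\qquad(\gamma\to0,\text{ then }n\to\infty).\tag{3}$$

The logarithmic bound fails because a failure does not give a linear cut. If it occurs with $\mathbf s\cdot\mathbf x>0$, then a certified $\mathbf t$ must satisfy $\mathbf t\cdot\mathbf x\le0$ *or* $\mathbf t\cdot\dot{\mathbf x}<0$. Lemmas 1 and 2 of [8] treat this disjunction as convex.

The same obstacle arises when control Lyapunov functions for systems with $k$ modes are synthesized from counterexamples [13]. It has been met by branching over the terms of a disjunction [2], or by adding a demonstrator that selects one term [14]. Without such structure, the general bound in $d$ unknowns is the packing bound $\gamma^{-d}$. We know of no earlier result that lowers the coefficient of $d$ in its exponent. For fixed $k\ge2$, the optimal coefficient is shown here to tend to $1-2^{-k}$ as $d\to\infty$.

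The technique comes from incidence geometry. Given points with a flat through each, how many can there be if every point is $\delta$-far from the other flats? For lines in the plane, Cohen, Pohoata and Zakharov [5] proved the bound $\delta^{-3/2-o(1)}$, and Pohoata [11] showed that it is sharp. For lines in higher dimensions, see the constructions of [7] and the power saving in $\mathbb R^3$ of [10]. Theorem 2 below determines the leading term of the exponent for every fixed codimension as the dimension grows.

Several ideas are taken from [5]: blowing up a densest box, encoding box masses by a Lipschitz function, and propagating a coarse incidence estimate by Fourier analysis. Choosing an extremal gradient is in the spirit of Preiss [12]. The new ingredients are a potential that produces $1-2^{-k}$ and an induction that removes the equations of a flat one at a time.

Section 2 states the algorithm and section 3 develops the tools for its analysis. Section 4 proves the upper bounds. Section 5 constructs plants that give the lower bounds, and section 6 lists what remains open.

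## 2 Identification Algorithm

The protocol has three components.

- **Target:** An unknown set $\mathcal V\subset\mathbb R^d$ contains a closed ball of radius $\gamma$ whose centre lies in the unit ball.
- **Oracle:** A **$k$-term oracle** accepts a query $\mathbf s\in\mathcal V$. Any other query fails, and the oracle returns vectors $\mathbf a_1,\dots,\mathbf a_k$ such that every $\mathbf t\in\mathcal V$ satisfies $\min_r\mathbf a_r\cdot(\mathbf t-\mathbf s)<0$.
- **Update:** The protocol keeps a finite set of unfalsified hypotheses, as in unfalsified control [15] and the halving algorithm [9].

**Lemma 1** *For a plant of margin $\gamma$, the oracle of section 1 is a 2-term oracle in $\mathbb R^n$ for the set of certified normals. This set contains a ball of radius $\gamma/2$ centred at a unit vector.*

**Proof:** The second claim holds because certified normals form a cone. If $\mathbf s\cdot\mathbf x>0$ at the failure, take $\mathbf a_1=\mathbf x$ and $\mathbf a_2=f^-(\mathbf x)$. Any $\mathbf t$ with $\mathbf a_r\cdot(\mathbf t-\mathbf s)\ge0$ for both $r$ violates (2) at the same state. If $\mathbf s\cdot\mathbf x<0$, take $-\mathbf x$ and $-f^+(\mathbf x)$. **QED**

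The algorithm is as follows.

1. **Initialize:** Let $U$ be a $\gamma/4$-net of the unit ball that omits $0$ and has at most $(C/\gamma)^d$ points.
2. **Form Hypothesis:** Draw $\mathbf s$ uniformly from $U$.
3. **Query:** Stop if the oracle accepts $\mathbf s$.
4. **Update:** Choose a flat of codimension $k$ through $\mathbf s$ on which every $\mathbf a_r\cdot(\mathbf t-\mathbf s)$ vanishes. Delete from $U$ all points within $\gamma/2$ of it.
5. **Loop:** Return to step 2.

The flat misses $\mathcal V$, so the net point nearest the centre of the hidden ball is never deleted.

## 3 Algorithm Components

Fix $k$, and let $D$ be the unit ball of $\mathbb R^k$. A **flag** is a pair $g=(z,\Xi)$, where $z\in\mathbb R^d$, $|z|\le1$, and $\Xi$ is a $k\times d$ matrix of operator norm at most 1. Put

$$W(g,g')=\Xi(z'-z).$$

If the rows of $\Xi$ are orthonormal, $|W|$ is the distance from $z'$ to the flat $z+\ker\Xi$.

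**Families.** A family is a sequence of finitely supported probability measures $\mu$ on flags, each with a dimension $d$ and a scale $\delta$, where $d\to\infty$ and $\delta\to0$. Lemmas 3 and 4 involve constants that depend only on $d$ and $k$. Let $C(d)$ bound them, and require $C(d)=\delta^{-o(d)}$.

The index of the sequence is suppressed, and subsequences are taken freely. Probabilities refer to independent $g,g'\sim\mu$. A subset is **large** if its mass is $\delta^{o(d)}$, and passing to a subset includes renormalization. To **rescale** is to replace $\delta$ by $\delta^r$, with $r\to0$ so slowly that errors $o(1)$ in exponents remain $o(1)$.

**Boxes.** A **shape** is a pair $y=(i,A)$, where $i\ge0$ and $A\supset D$ is an origin-symmetric convex body in $\mathbb R^k$. Define $J(A)$ by $\operatorname{vol}A=\delta^{-J(A)}\operatorname{vol}D$. All estimates are uniform over bounded ranges of $i$ and $J$. A **box** of shape $y$ is a set of flags of diameter at most 1 in the metric

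$$\rho_y(g,g')=\max\Big\{\delta^{-i}|z-z'|,\ \max_{\alpha\in A}|(\Xi-\Xi')^\top\alpha|\Big\}.$$

Let $m(y)$ be the largest mass of such a box. Write $A\vee A'$ for the convex hull of $A\cup A'$. Approximating bodies by ellipsoids and diagonalizing simultaneously gives two facts.

- **(B1)** A set of $\rho_y$-diameter $O(1)$ splits into $\delta^{-o(d)}$ boxes. If $i\le i'$ and $A\subset A'$, a box of shape $(i,A)$ splits into at most $\delta^{-(i'-i+J(A')-J(A)+o(1))d}$ boxes of shape $(i',A')$.
- **(B2)** $J(A\cap A')+J(A\vee A')=J(A)+J(A')+o(1)$.

For each shape, fix a partition of the flags into boxes, called **cells**, such that a set of diameter $O(1)$ meets at most $\delta^{-o(d)}$ cells. The Voronoi cells of a maximal separated set will do.

**Blow-ups.** Let $Q$ be a box of shape $(i,A)$ containing $(z_0,\Xi_0)$. Choose a matrix $E$ with $A\subset E^\top D\subset\sqrt kA$. After a rotation of $\mathbb R^k$, take $E=\operatorname{diag}(\delta^{-j_1},\dots,\delta^{-j_k})$ with $0\le j_1\le\dots\le j_k$.

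Sort $Q$ by the position of $\Xi_0z$ in a grid of side $\delta^{\sqrt d}$, and keep the heaviest class. This retains a fraction $\delta^{o(d)}$ of $Q$. The **blow-up** of $Q$ is the normalized image of that class under

$$(z,\Xi)\mapsto\big(\delta^{-i}(z-z_0),\ E(\Xi-\Xi_0)/\sqrt k\big).$$

Marking its quantities by $Q$, we have

$$W_r=\sqrt k\,\delta^{i+j_r}W^Q_r+O(\delta^{\sqrt d}),\qquad m^Q(i',A')\le\delta^{-o(d)}\frac{m(i+i',E^\top A')}{\mu(Q)},\tag{4}$$

and $J(E^\top A')=J(A)+J(A')+o(1)$.

**Lemma 2** *Given finitely many bounded shapes, there is a large subset on which, for each shape, all nonempty cells have equal mass up to a factor $\delta^{o(d)}$. The number of shapes and their bound may grow, if they do so slowly enough.*

**Proof:** Let there be $L$ shapes. Discard cells whose mass is below $\delta^d$ divided by the number of cells of their shape. Sort the remaining flags by the dyadic sizes of the masses of their $L$ cells. There are $\Lambda=\delta^{-o(d)}$ classes, and one has mass at least $1/(2\Lambda)$. Its cells of shape $y$ have original mass in some interval $[w_y,2w_y)$, so there are at most $1/w_y$ of them. Repeatedly delete any cell whose remaining mass is below $w_y/(4L\Lambda)$. At most $1/(4\Lambda)$ is lost. **QED**

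Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $S(\alpha)=\mathbb E\,e(\alpha\cdot W)$. For $|\alpha|=\delta^{-u}\ge1$, let $A_\alpha$ be the convex hull of $D$ and $\pm\alpha$. Then $J(A_\alpha)=u+o(1)$.

**Lemma 3** *(a) Every family satisfies $|S(\alpha)|^2\le\delta^{-o(d)}|\alpha|^d\,m(u,D)\,m(0,A_\alpha)$.*

*(b) On some large subset, $|S(\alpha)|^2\le\delta^{-o(d)}|\alpha|^d\,m(u,A_\alpha)$ for bounded $u$.*

**Proof:** The double large sieve [3, Lemma 2.4] states that, for finitely many points $x,x'\in[-X,X]^d$ and $v,v'\in[-Y,Y]^d$,

$$\Big|\sum a_xb_v\,e(x\cdot v)\Big|^2\le\big(2\pi^2(1+XY)\big)^d\sum_{|x-x'|_\infty\le1/(2Y)}|a_xa_{x'}|\sum_{|v-v'|_\infty\le1/(2X)}|b_vb_{v'}|.$$

Apply it to the points $z'$ and $\Xi^\top\alpha$, with $X=1$ and $Y=|\alpha|$. The factor $e(-\alpha\cdot\Xi z)$ is absorbed into the coefficients. This gives (a).

For (b), apply Lemma 2 to the shapes $(u,D)$, with $u$ in a slowly refining and growing grid. The support is then covered by $\delta^{-o(d)}/m(u,D)$ cells of shape $(u,D)$. Each meets a box of shape $(0,A_\alpha)$ in a box of shape $(u,A_\alpha)$. Hence $m(u,D)\,m(0,A_\alpha)\le\delta^{-o(d)}m(u,A_\alpha)$, and (B1) covers values of $u$ between grid points. **QED**

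Fourier decay lets incidences at a coarse scale be carried to a fine one.

**Lemma 4** *Fix $0<t\le T$ and $\kappa,\epsilon\ge0$ with $\kappa+2\epsilon/t<c\le1$. Let $\Omega$ be a centred ellipsoid with $\delta^{-t}D\subset\Omega\subset\delta^{-T}D$ and polar $\Omega^\circ$. Suppose that $P(|W|\le\delta^t)\ge\delta^{\kappa td}$ and that*

$$|S(\alpha)|\le\delta^{-(\epsilon+o(1))d}|\alpha|^{-cd}\qquad(\alpha\in\Omega,\ |\alpha|\ge1).$$

*Then $P(W\in\delta^{-o(1)}\Omega^\circ)\ge\delta^{((\kappa+\epsilon/t)T+o(1))d}$.*

**Proof:** Fix a Schwartz probability density on $\mathbb R^k$ whose Fourier transform is supported in $D$. Transform it linearly so that this support becomes $\Omega$, and let $\phi\ge0$ be its convolution with the law of $W$. By Fourier inversion, all derivatives of $\phi$ of order at most $\ell=\lfloor cd\rfloor-k-1$ are bounded by $\delta^{-(\epsilon+o(1))d}$.

Since $\Omega^\circ\subset\delta^tD$, the supremum of $\phi$ on $2\delta^tD$ is at least $\delta^{(\kappa t+o(1))d}$. Expand $\phi$ at $0$ to degree $\ell-1$. The remainder on this ball is at most $\delta^{(ct-\epsilon-o(1))d}$, which is negligible. So some Taylor coefficient $b$, of degree $j$, satisfies $|b|\delta^{jt}\ge\delta^{(\kappa t+o(1))d}$. The derivative bound then forces $j\le(\kappa+\epsilon/t+o(1))d$.

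By equivalence of norms on polynomials, the integral of the absolute value of the Taylor polynomial over $\delta^TD$ is at least

$$\delta^{o(d)}|b|\delta^{jT}\ge\delta^{((\kappa+\epsilon/t)T+o(1))d}.$$

The remainder there is at most $\delta^{(cT-\epsilon-o(1))d}$, again negligible. Thus $\int_{\Omega^\circ}\phi$ obeys the claimed bound, because $\delta^TD\subset\Omega^\circ$. Finally, the smoothing density has mass at most $C(d)\delta^{d^2}$ outside $\delta^{-1/d}\Omega^\circ$. **QED**

Call a family **$\kappa$-sparse** if $P(|W|\le\delta^t)\le\delta^{(\kappa t-o(1))d}$ for every $t>0$. This property passes to suitable boxes.

**Lemma 5** *Let $0<\kappa<c\le1$, and let $Q$ be a box of bounded shape and mass $\delta^{O(d)}$ in a $\kappa$-sparse family. Suppose that*

$$m^Q(u,A)\le\delta^{((1+2c)u-\epsilon-o(1))d}\quad\text{whenever }J(A)=u+o(1).$$

*Then some large subset of the blow-up satisfies $P(|W^Q|\le\delta^t)\le\delta^{(\kappa t-\epsilon-o(1))d}$ for every $t>0$.*

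**Proof:** On the subset given by Lemma 3(b), we have $|S(\alpha)|\le\delta^{-(\epsilon/2+o(1))d}|\alpha|^{-cd}$. Suppose that $P(|W^Q|\le\delta^t)\ge\delta^{\kappa'td}$ along a subsequence, where $\kappa'+\epsilon/t<\kappa$. Lemma 4 and (4) show that the original family satisfies

$$P(|W|\le\delta^{T-o(1)})\ge\delta^{((\kappa'+\epsilon/(2t))T+O(1))d}$$

for every $T\ge t$, with $O(1)$ independent of $T$. For large $T$ this contradicts sparsity. **QED**

For $p\in[0,1]^2$, call a family **$p$-spread with error $\epsilon$** if

$$m(i,A)\le\delta^{(p_1i+p_2J(A)-\epsilon-o(1))d}$$

for all bounded shapes. Call it **$p$-spread** if $\epsilon=0$. Both spreadness and sparsity pass to large subsets.

**Theorem 1** *If $p_1+p_2>1$, every $p$-spread family satisfies $P(|W|\le\delta^t)=\delta^{o(d)}$ for each $t>0$.*

**Proof:** We use induction on $k$. The case $k=0$ is trivial. A diagonal argument puts the statement for $k-1$ rows in the following form.

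> **(IH)** Given $p$ with $p_1+p_2>1$ and $\tau,\kappa>0$, there is $\epsilon_0>0$ such that every family with $k-1$ rows that is $p$-spread with error $\epsilon_0$ eventually satisfies $P(|W|\le\delta^\tau)\ge\delta^{\kappa\tau d/4}$.

Suppose that the theorem fails for $k$, and write $p_1+p_2=1+4c$.

*Step 1: a sparse family.* Along a subsequence, $P(|W|\le\delta^{t_0})\le\delta^{\kappa_0t_0d}$ for some $t_0,\kappa_0>0$. Put $\kappa=\min(\kappa_0,c)/2$ and pass to the subset of Lemma 3(b). If $P(|W|\le\delta^t)\ge\delta^{\kappa td}$ held infinitely often for some $t<t_0$, Lemma 4 with $T=3t_0/2$ would give a contradiction. Rescaling therefore produces a $\kappa$-sparse, $p$-spread family.

*Step 2: an extremal family.* Let $\mathcal P$ be the set of $q\in[0,1]^2$ with $q_1+q_2\ge1+2c$ for which a $\kappa$-sparse, $q$-spread family exists. A diagonal argument shows that $\mathcal P$ is closed. Replace $p$ by the point of $\mathcal P$ that maximizes first $q_1+q_2$ and then $q_2$, and take a corresponding family. We still have $p_1+p_2\ge1+4c$.

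We next regularize this family. Take a slowly refining and growing grid of pairs $(i,J)$. Up to constant factors, there are only $\delta^{-O(J+1)}$ bodies $A$ with $J(A)=J$. For each flag and each grid point, record which of these bodies gives the heaviest unit $\rho_{(i,A)}$-ball about the flag, and record the dyadic size $w$ of that mass. Flags with $w<\delta^{(i+J+1)d}$ have negligible total mass. Some large subset therefore has a constant record.

On this subset every box with parameters $(i,J)$ has mass at most $\delta^{-o(d)}w$. By packing, the subset is also covered by $\delta^{-o(d)}/w$ boxes of the recorded shape.

By (B1) and the Arzelà–Ascoli theorem, there is thus a function $V$ on $[0,\infty)^2$, nondecreasing and 1-Lipschitz in each variable, with two properties.

- The largest mass of a box with parameters $(i,J)$ is $\delta^{(V(i,J)+o(1))d}$.
- For some $A$ with $J(A)=J+o(1)$, the support is covered by $\delta^{-(V(i,J)+o(1))d}$ boxes of shape $(i,A)$.

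Put $F(i,J)=V(i,J)-p_1i-p_2J$. Then $F\ge0$ and $F(0,0)=0$.

*Step 3: for every $\epsilon>0$ there is $i$ with $F(i,J)\le\epsilon$ for all $J\in[i,i+1]$.*

Write $\mathbf 1=(1,1)$. Call a point $v$ **admissible** if $V$ is differentiable there and $F(v+u\mathbf 1)\ge F(v)-2cu$ for all $u\ge0$.

At such a point, blow up a heaviest box with parameters $v$. By (4), its boxes with parameters $v'$ have mass at most $\delta^{(V(v+v')-V(v)-o(1))d}$. Lemma 5 applies with error $0$ and yields a $\kappa$-sparse family. After rescaling, that family is $\nabla V(v)$-spread. Hence $\nabla V(v)\in\mathcal P$.

Extremality and compactness of $\mathcal P$ give two conclusions at admissible points. First, $\nabla F\cdot\mathbf 1\le0$. Second, for some $\beta=\beta(\epsilon)>0$,

$$\nabla F\cdot\mathbf 1\ge-\beta\quad\Longrightarrow\quad\partial_JF\le\epsilon/2.\tag{5}$$

For $0\le w\le1$, define

$$\psi_w(u)=F(u,u+w)+2cu,\qquad\Psi_w(u)=\inf_{u'\ge u}\psi_w(u').$$

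Let $Z$ be the closed set on which these functions agree. By Rademacher's theorem, almost every point of $Z$ is admissible. The quantity $\Delta=2c-\Psi_w'$ equals $-\nabla F\cdot\mathbf 1$ almost everywhere on $Z$ and equals $2c$ off $Z$. So $\Delta\ge0$. Since $\Psi_w(u)\ge2cu$ and $\Psi_w(0)\le w$,

$$\int_0^\infty\Delta\,du\le w\quad\text{for almost every }w.\tag{6}$$

On such a line the complement of $Z$ has length at most $w/(2c)$, and $F$ can increase only there. Thus $F(u,u+w)\le w+w/c$. Letting $w\to0$ gives $F(u,u)=0$ for all $u$.

By (5) and (6), the part of the strip $0\le w\le1$ on which $\partial_JF>\epsilon/2$ has finite area. Choose $i$ for which its section has length at most $\epsilon/2$. Integrating $\partial_JF\le1$ from $(i,i)$ proves the claim.

*Step 4: a long chain of nearly extremal shapes.* Put

$$M=\lceil4/\kappa\rceil,\qquad\omega=4^{-M},\qquad\tau=\omega/(2k).$$

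Take $\epsilon_0$ from (IH), and choose $\epsilon$ so that $\epsilon'=2^{M+1}\epsilon$ is below $\min(\epsilon_0/2,\kappa\tau/4)$. Take $i$ from Step 3. For $J=i,i+\omega,\dots,i+1$, call the covering body of Step 2 an **initial** body.

Consider all bodies formed from initial ones by expressions in $\cap$ and $\vee$ with at most $2^{M+1}$ terms. Apply Lemma 2 to these bodies, paired with $i$ and with $i+\tau$. Pass to a subsequence on which their $J$ values converge and their cell masses are $\delta^{(h+o(1))d}$, with $h$ depending only on the shape. Then

$$h(i,A\vee A')+h(i,A\cap A')\le h(i,A)+h(i,A').\tag{7}$$

Indeed, the cells of shape $(i,A')$ that meet one cell of shape $(i,A)$ lie in a set of bounded diameter for $(i,A\cap A')$. So they number at most $\delta^{(h(i,A\cap A')-h(i,A')-o(1))d}$. The resulting intersections cover the support and are boxes of shape $(i,A\vee A')$. This proves (7).

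The excess $h(i,A)-p_1i-p_2J(A)$ is nonnegative, and it is at most $\epsilon$ for initial bodies. By (7) and (B2), it is at most $\epsilon'$ for all the bodies considered.

We claim that these bodies include a chain $A_0\subset\dots\subset A_M$ in which every step increases $J$ by at least $\omega$. Start with one initial body, and suppose that a chain $A_0\subset\dots\subset A_\ell$ has been built, with $\ell<M$. For an initial body $B$, put $C_r=A_r\vee(B\cap A_{r+1})$, so that $A_r\subset C_r\subset A_{r+1}$. By (B2),

$$\begin{aligned}J(B)=J(A_0)&-[J(A_0)-J(B\cap A_0)]+\sum_{r<\ell}[J(C_r)-J(A_r)]\\&+[J(B\vee A_\ell)-J(A_\ell)].\end{aligned}$$

Suppose that none of $B\cap A_0$, $C_r$, $B\vee A_\ell$ can be inserted in the chain. Then the first and last brackets are below $\omega$. Each middle bracket is within $\omega$ of either $0$ or $J(A_{r+1})-J(A_r)$. So $J(B)$ lies within $(M+1)\omega$ of one of $2^\ell$ fixed numbers.

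This can happen for at most $2^{M-1}(2M+3)<4^M$ initial bodies, so some insertion is possible. Each insertion at most doubles the expression length and adds one. The claim follows.

The numbers $d_r=h(i+\tau,A_r)-h(i,A_r)$ lie in $[0,\tau]$. Hence some $r<M$ satisfies

$$d_r-d_{r+1}\le\tau/M\le\kappa\tau/4.\tag{8}$$

*Step 5: the contradiction.* Blow up a nonempty cell $Q$ of shape $(i,A_r)$. The result is $p$-spread with error $\epsilon'$. By Lemma 5, a large subset of it, with normalized measure $\nu$, satisfies

$$P_\nu(|W^Q|\le\delta^{\tau-o(1)})\le\delta^{(\kappa\tau-\epsilon'-o(1))d}.\tag{9}$$

Put $H=h(i,A_{r+1})-h(i,A_r)$. Let $X$ range over the cells of shape $(i+\tau,A_r)$ that meet $Q$, and let $R$ range over those of shape $(i,A_{r+1})$. There are at most $\delta^{-(d_r+o(1))d}$ cells $X$ and at most $\delta^{-(H+o(1))d}$ cells $R$. Also,

$$\nu(X\cap R)\le\delta^{(H+d_{r+1}-o(1))d}.$$

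Let $G$ be the union of the cells $X$ with $\nu(X)\ge\delta^{(d_r+o(1))d}$, where the $o(1)$ is chosen so that $\nu(G)\ge1/2$. Similarly, the sets $G\cap R$ of mass at least $\delta^{(H+o(1))d}$ have total mass at least $1/4$. Let $\nu_R$ be the normalized restriction of $\nu$ to one of these sets.

Blow up $G\cap R$ inside the blow-up of $Q$. The result is $p$-spread with error $2\epsilon'$, and it remains so when its last row is deleted. The exponents of this second blow-up satisfy $j_k\ge\omega/k-o(1)>\tau$. By (4), the last coordinate of $W^Q$ is therefore $O(\delta^\tau)$ for all retained pairs. Applying (IH) to the other rows gives

$$P_{\nu_R}(|W^Q|\le O(\delta^\tau))\ge\delta^{(\kappa\tau/4+o(1))d}.\tag{10}$$

This is uniform in $R$, since (IH) applies to the worst choice of $R$.

Fix $g\in G\cap R$, and let $\pi(g)$ be the $\nu_R$-mass of the flags $g'$ counted in (10). Each cell $X$ has $\nu_R$-mass at most $\delta^{(d_{r+1}-o(1))d}$. So these flags meet at least $\pi(g)\delta^{-(d_{r+1}-o(1))d}$ cells $X\subset G$. Replacing $g'$ by any flag in the same $X$ changes $W^Q(g,g')$ by at most $\delta^\tau$. Summing the masses of these cells, averaging over $g$, and using (8), we obtain

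$$P_\nu(|W^Q|\le O(\delta^\tau))\ge\delta^{(\kappa\tau/2+o(1))d}.$$

Since $\epsilon'<\kappa\tau/4$, this contradicts (9). **QED**

## 4 Convergence and Complexity

**Theorem 2** *For every $k\ge1$ and $\epsilon>0$ there is $d_0$ with the following property. If $d\ge d_0$ and $\delta\le\delta_0(d,k)$, then any $N$ flags in $\mathbb R^d$ with $|W(g,g')|>\delta$ for all $g\ne g'$ satisfy*

$$N\le\delta^{-(1-2^{-k}+\epsilon)d}.$$

**Proof:** Take $\delta_0(d,k)=1/\max(C(d),d)$. If the theorem fails, uniform measures on counterexamples form a family. Fix a small $\eta\in(0,2^{-k})$ and put $\lambda=1+\eta$.

Let $y=(i,A)$ be a shape in which $A$ is an ellipsoid with semi-axes $\delta^{-j_1}\le\dots\le\delta^{-j_k}$. Define

$$X_r=\lambda-i-j_r,\qquad n(v)=\#\{r:X_r>v\},$$

$$\Phi(y)=\sum_r2^{-r}\max(X_r,0)=\int_0^\infty(1-2^{-n(v)})\,dv.$$

Write $m(y)=\delta^{h(y)d}$, and choose $y$ to minimize $h+\lambda\Phi$ up to $o(1)$. Truncating $i$ and the $j_r$ at $\lambda$ does not increase this objective, so $y$ may be taken bounded. Comparison with $(0,D)$ gives

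$$h(y)\le\lambda^2(1-2^{-k})+o(1).\tag{11}$$

Blow up a heaviest box $Q$ of shape $y$. Pass to a subsequence on which the $X_r$ converge, and let $X_1,\dots,X_\ell$ be those with positive limits. By (4), every pair in the blow-up has $|W_r|\le\delta^{\lambda-o(1)}$ for $r>\ell$. Delete those rows. If $\ell=0$, equation (13) below is immediate, so assume $\ell\ge1$.

Consider a further refinement $(i',A')$ in the remaining rows, with $i'+J(A')<X_\ell$. It increases each ordered exponent $j_r$, by a total of $J(A')+o(1)$. It therefore decreases $\Phi$ by at least

$$(1-2^{-\ell})i'+2^{-\ell}J(A')-o(1).$$

By minimality, the blow-up satisfies the spreadness inequality for $p=\lambda(1-2^{-\ell},2^{-\ell})$ on a fixed range of small shapes. Here $p_1+p_2=\lambda>1$. It follows that, for some fixed $t<\lim X_\ell$ and along a subsequence,

$$P(|W^Q|\le\delta^t)\ge\delta^{\eta td/4}.\tag{12}$$

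Otherwise rescaling would give a $p$-spread family contradicting Theorem 1.

Next let $\Omega\subset\mathbb R^\ell$ have semi-axes $\delta^{-X_1},\dots,\delta^{-X_\ell}$, and take $\alpha\in\Omega$ with $|\alpha|=\delta^{-u}\ge1$. The refinement $(u,D)$ decreases $\Phi$ by

$$\int_0^u(1-2^{-n(v)})\,dv.$$

Up to constant factors, the refinement $(0,A_\alpha)$ adds the rank-one matrix $(E^\top\alpha)(E^\top\alpha)^\top$ to $E^\top E$. This multiplies the determinant by $1+|\alpha|^2$, and $|E^\top\alpha|\le\delta^{-(\lambda-i)}$. By eigenvalue interlacing, the new values $X_r'$ satisfy, up to $o(1)$,

$$X_{r+1}\le X_r'\le X_r\ \ (r<\ell),\qquad 0\le X_\ell'\le X_\ell,\qquad\sum_{r\le\ell}(X_r-X_r')=u.$$

Thus $n(v)$ drops by one on a set of length $u+o(1)$. Since $n$ is nonincreasing, this decreases $\Phi$ by at least

$$\int_0^u2^{-n(v)}\,dv-o(1).$$

The two decreases add to at least $u-o(1)$. Minimality and (4) give $m^Q(u,D)\,m^Q(0,A_\alpha)\le\delta^{(\lambda u-o(1))d}$. Lemma 3(a) then gives

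$$|S(\alpha)|\le\delta^{-o(d)}|\alpha|^{-\eta d/2}\qquad(\alpha\in\Omega,\ |\alpha|\ge1).$$

Apply Lemma 4 to (12), with $T=\lambda$. By (4), two independent flags from the retained part of $Q$ satisfy

$$P(|W|\le\delta^{\lambda-o(1)})\ge\delta^{(\eta\lambda/4+o(1))d}.\tag{13}$$

Since $\lambda>1$, only equal flags can satisfy this event. The retained part has $N\delta^{(h(y)+o(1))d}$ flags, so (11) and (13) give

$$N\le\delta^{-(\lambda^2(1-2^{-k})+\eta\lambda/4+o(1))d}.$$

For small $\eta$ this is a contradiction. **QED**

**Theorem 3** *Fix $k$ and $\epsilon>0$. If $d\ge d_0(k,\epsilon)$ and $\gamma\le\gamma_0(d,k,\epsilon)$, the algorithm of section 2 makes at most $\gamma^{-(1-2^{-k}+\epsilon)d}$ failed queries in expectation against any $k$-term oracle. A deterministic variant obeys the same bound.*

**Proof:** Let $\delta=\gamma/2$, and let $N$ be the bound of Theorem 2 with $\epsilon/2$. For each $\mathbf s\in U$, choose a flat of codimension $k$ through $\mathbf s$ that would delete the fewest points. Join two points of $U$ if either lies within $\delta$ of the other's flat.

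Independent sets in this graph have size at most $N$. Turán's theorem gives $\sum_{\mathbf s}(1+\deg\mathbf s)\ge|U|^2/N$. Hence the chosen flats delete at least $|U|/(2N)$ points on average, and the oracle's flats delete at least as many.

Since $U$ never becomes empty, the probability of at least $T$ failures is at most $(C/\gamma)^de^{-T/(2N)}$. The expected number is therefore $O(Nd\log(1/\gamma))$. For the deterministic variant, always query the point whose chosen flat deletes the most. **QED**

The theorem does not depend on how failures are found. In particular, it bounds the number of surface changes when violations of (2) are detected along a closed-loop trajectory.

## 5 Example: Plants That Are Hard to Learn

The lower bound hides the target among many candidates and answers each query so as to remove at most one, as in Angluin's method [1]. The candidates lie on nested paraboloids. Tangent planes handle queries near a paraboloid.

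Queries deep inside a paraboloid are handled by Falconer's theorem [6]; see also [4]. It states that, for every $N\ge2$, some Lebesgue null set $\mathcal N\subset\mathbb R^N$ contains $H\setminus\{x\}$ for a hyperplane $H$ through each point $x\in\mathbb R^N$.

**Lemma 6** *For $q\ge1$ and $\epsilon>0$ there is $K$ such that, for all large $M$, some set $X\subset\mathbb R^q$ has the following properties.*

1. *$|X|\ge M^{q-\epsilon}$. Its points have norm at most $M/4$ and are more than $2K+4$ apart.*
2. *For every $w_0\in\mathbb R^q$ and $K\le\rho\le M^2$, there is $c$ with $|c-w_0|\le K\rho$ such that the sphere $|w-c|^2=|w_0-c|^2+\rho^2$ is at distance at least 2 from $X$.*

**Proof:** Take $\mathcal N\subset\mathbb R^{q+1}$. By Fubini's theorem, some sphere meets $\mathcal N$ in a set of zero surface measure. Choose a point of that sphere outside $\mathcal N$. A projective map sends this point to infinity, the sphere to the paraboloid $z=|w|^2$, and its interior to $z>|w|^2$.

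Falconer's hyperplanes through interior points avoid the chosen point, so they become graphs of affine functions. Consequently there is a null set $\mathcal N'\subset\mathbb R^q$ such that, for every $w_0$ and $\rho>0$, some sphere $|w-c|^2=|w_0-c|^2+\rho^2$ lies in $\mathcal N'$.

Enclose $\mathcal N'$ in an open set $O$ of small measure $\theta$. By compactness there is $K\ge4$ such that every $(w_0,\rho)\in[0,1]^q\times[1,2]$ has such a sphere with $|c-w_0|\le K$ and with its $4/K$-neighbourhood inside $O$.

For each $j$ with $K/2\le2^j\le M^2$, delete the set $2^j(O+\mathbb Z^q+\xi_j)$, where the $\xi_j$ are independent and uniform in $[0,1]^q$. The surviving set has property 2. Each point survives with probability at least $(1-\theta)^{2\log_2M+1}$. For small $\theta$, some outcome therefore retains at least $M^{q-\epsilon}$ points of norm at most $M/4$ from the lattice $(2K+5)\mathbb Z^q$. **QED**

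**Lemma 7** *Let $k\ge2$, $d=q+k$ with $q\ge1$, and $\epsilon>0$. For small $\delta$ there is $S\subset[-1,1]^d$ with $|S|\ge\delta^{-(1-2^{-k})(q-\epsilon)}$ and the following property. For every $\mathbf s\in\mathbb R^d$ there are $\mathbf a_1,\dots,\mathbf a_k$, of length $O(1)$, such that all but at most one $\mathbf p\in S$ satisfy*

$$\min_r\mathbf a_r\cdot(\mathbf p-\mathbf s)\le-\delta.$$

*The implied constant does not depend on $\delta$ or $\mathbf s$.*

**Proof:** Put $u_r=\delta^{1-2^{-r}}$ and $M_r=u_{r-1}/u_r=\delta^{-2^{-r}}$. Take $X_r$ from Lemma 6 with $M=M_r$. For each $(n_1,\dots,n_k)\in\prod X_r$, define a candidate $(x,z_1,\dots,z_k)$ by

$$x=\sum_ru_rn_r,\qquad w_r=\frac{x-\sum_{j<r}u_jn_j}{u_r},\qquad z_r=\delta|w_r|^2.$$

Then $|w_r-n_r|\le1/2$, and the candidates lie in $[-1,1]^d$. Their number is as claimed.

A coordinate vector handles any query outside $[-2,2]^d$. For another query $\mathbf s=(x^0,z^0)$, proceed through the levels $r=1,\dots,k$. At level $r$ a prefix $n_1,\dots,n_{r-1}$ has been fixed, and it makes $w=w_r$ an affine function of $x$. Let $w^0$ be its value at $x^0$. We maintain $|w^0|=O(M_r)$.

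Put $\sigma=z_r^0/\delta-|w^0|^2$. For $c\in\mathbb R^q$, the affine function

$$\ell_r=2\delta\,c\cdot(w-w^0)-(z_r-z_r^0)$$

vanishes at $\mathbf s$ and has gradient $O(1+|c|/M_r)$. On candidates with the fixed prefix,

$$\ell_r/\delta=|w^0-c|^2+\sigma-|w-c|^2.\tag{14}$$

*Case $\sigma<K^2$.* Take $c=w^0$. Then $\ell_r\le K^2\delta$ on these candidates, and $\ell_r\le-\delta$ unless $|n_r-w^0|\le K+2$. At most one $n_r$ qualifies. If there is one, append it to the prefix and continue; the next value of $w^0$ is $O(M_{r+1})$. If there is none, stop. If all $k$ levels are passed, only one candidate remains.

*Case $\sigma\ge K^2$.* If $\sqrt\sigma\ge|w^0|+2M_r$, take $c=w^0$. Otherwise take $c$ from Lemma 6 with $\rho=\sqrt\sigma$. In both cases $|c|=O(M_r)$, and (14) gives $|\ell_r|\ge\delta$ on all candidates with the fixed prefix. Stop here.

If this last case occurs at $r=1$, use the two functions $\pm\ell_1$. If it occurs at $r>1$, replace $\ell_1$ and $\ell_r$ by $\ell_1\pm(K^2+1)\ell_r$. The smaller of these is at most $-\delta$ on any candidate with $\ell_1\le-\delta$ or $|\ell_r|\ge\delta$.

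In every case at most $k$ functions are used. Their gradients, repeated if necessary, are the required vectors. **QED**

Taking $\mathbf s\in S$, and the flat on which these functions vanish, shows that the coefficient $1-2^{-k}$ in Theorem 2 cannot be lowered for $k\ge2$.

**Theorem 4** *Fix the dimension and $\epsilon>0$, and let $\gamma$ be sufficiently small.*

*(a) If $2\le k<d$, every protocol makes at least $\gamma^{-(1-2^{-k})(d-k)+\epsilon}$ failed queries in expectation against some target and $k$-term oracle.*

*(b) If $n\ge4$, then $Q_n(\gamma)\ge\gamma^{-3(n-3)/4+\epsilon}$. This holds even if all certified normals lie in a known cone of half-angle below $\pi/4$. It also holds if the protocol may evaluate $f^\pm$ at chosen states, with each evaluation counted as a failed query.*

**Proof:** (a) Shrink $S$ into the unit ball, and let $\gamma$ be a small constant multiple of $\delta$. Let $\mathcal V$ be the $\gamma$-ball about a uniformly random $\mathbf p\in S$. The answer from Lemma 7 is valid unless $\mathbf p$ is the exceptional candidate for that query. In that event the oracle accepts or returns a separating halfspace.

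Until this happens, the answers do not depend on $\mathbf p$, and each query tests at most one candidate. The expected number of failures is therefore at least $(|S|-1)/2$.

(b) Use Lemma 7 with $k=2$ and $d=n-1$. Fix a unit vector $\mathbf b$, and identify $\mathbf t\in\mathbf b^\perp$ with the direction of $\mathbf b+\mathbf t/(4\sqrt n)$. Let $\Gamma_R$ be the cone over $[-R,R]^{n-1}$. Let $C_{\mathbf p}$ be the closed cap of radius $\gamma$ about a candidate, where $\gamma$ is a small constant multiple of $\delta$.

For a unit vector $\mathbf s\in\Gamma_2$, add $\delta/2$ to the two affine functions from Lemma 7 and extend them to linear forms on $\mathbb R^n$. This gives vectors $\mathbf x,\mathbf v$ with $\mathbf s\cdot\mathbf x>0$ and $\mathbf s\cdot\mathbf v>0$ such that, for all but at most one candidate $\mathbf p$,

$$\min(\mathbf t\cdot\mathbf x,\ \mathbf t\cdot\mathbf v)<0\qquad(\mathbf t\in C_{\mathbf p}).\tag{15}$$

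For $\mathbf s$ outside the interior of $\Gamma_2$, take $\mathbf x=\mathbf v$ separating $\mathbf s$ from $\Gamma_{3/2}$. Then (15) has no exception.

By compactness, finitely many of the open wedges $\{\mathbf s\cdot\mathbf x_j>0,\ \mathbf s\cdot\mathbf v_j>0\}$ cover the unit sphere. They can be chosen so that those without exceptions cover the complement of $\Gamma_2$.

Scale the $\mathbf x_j$ by positive factors to make them distinct. Surround them by disjoint balls so small that (15) persists when $\mathbf x_j$ is replaced by any point of its ball. Let $\chi_j:\mathbb R^n\to[0,1]$ be smooth and supported in the $j$th ball, with $\chi_j(\mathbf x_j)=1$. Define

$$f^+(\mathbf x)=\mathbf b-\mathbf x,\qquad f_{\mathbf p}^-(\mathbf x)=-\mathbf b-\mathbf x+\sum_j\chi_j(\mathbf x)(\mathbf v_j+\mathbf b+\mathbf x),$$

where the sum omits the indices for which $\mathbf p$ is exceptional.

Every $\mathbf t\in C_{\mathbf p}$ is certified. Indeed, $\mathbf t\cdot\mathbf b>0$, so $\mathbf t\cdot f^+(\mathbf x)>0$ when $\mathbf t\cdot\mathbf x<0$. When $\mathbf t\cdot\mathbf x>0$, the vector $f_{\mathbf p}^-(\mathbf x)$ is a convex combination of $-\mathbf b-\mathbf x$ and at most one $\mathbf v_j$. Each has negative inner product with $\mathbf t$, the latter by (15).

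A query in the $j$th wedge fails at $\mathbf x_j$ unless $\mathbf p$ is exceptional for $j$. In particular, all certified normals lie in $\Gamma_2$, whose half-angle is below $\pi/4$. An evaluation of the fields meets at most one ball, so it too tests at most one candidate. The argument of (a) now applies. **QED**

Combining Lemma 1 with Theorems 3 and 4 gives (3).

**Corollary 1** *For every $\epsilon>0$, if $n\ge n_0(\epsilon)$ and $\gamma\le\gamma_0(n,\epsilon)$, then*

$$\gamma^{-(3/4-\epsilon)n}\le Q_n(\gamma)\le\gamma^{-(3/4+\epsilon)n}.$$

*For fixed $k\ge2$, the corresponding statement for $k$-term oracles in $\mathbb R^d$ holds with $1-2^{-k}$ in place of $3/4$ and $d$ in place of $n$.*

The plants of Theorem 4(b) satisfy the hypotheses of Theorem 3 of [8]. In the normalization used there, their certified normals lie in a cone of unit volume. Any ellipsoidal cone containing them has volume at least a constant times $\gamma^{n-1}$. That theorem would thus give $O_n(\log(1/\gamma))$ failures. Its argument does not use how failing states are produced, and for $n\ge4$ no protocol attains its bound against arbitrary failing states.

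## 6 Summary

When the oracle may report any failing state, learning a sliding surface of small margin in high dimension takes about the three-quarters power of the number of queries used by exhaustive search. Drawing an unfalsified hypothesis at random attains this exponent. For disjunctions of $k\ge2$ linear inequalities, the corresponding power is $1-2^{-k}$.

Three questions are left open. First, the exact exponent for a fixed dimension is not determined, and the proof gives no explicit value of $n_0(\epsilon)$. Second, the algorithm maintains an exponentially large net, so no claim is made about computation time. Third, the lower bound lets the oracle select the failing state and imposes no bound on the derivatives of the fields. It remains to decide whether fewer failures suffice when they must occur along a single closed-loop trajectory.

## References

[1] D. Angluin, Negative results for equivalence queries, *Machine Learning*, 5:121–150, 1990.

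[2] G. O. Berger, S. Sankaranarayanan, Learning fixed-complexity polyhedral Lyapunov functions from counterexamples, arXiv:2204.06693, 2022.

[3] E. Bombieri, H. Iwaniec, On the order of $\zeta(1/2+it)$, *Annali della Scuola Normale Superiore di Pisa*, 13:449–472, 1986.

[4] A. Chang, M. Csörnyei, K. Héra, T. Keleti, Small unions of affine subspaces and skeletons via Baire category, arXiv:1701.01405, 2017.

[5] A. Cohen, C. Pohoata, D. Zakharov, Lower bounds for incidences, *Inventiones Mathematicae*, 2025; arXiv:2409.07658.

[6] K. J. Falconer, Sets with prescribed projections and Nikodym sets, *Proceedings of the London Mathematical Society*, 53:48–64, 1986.

[7] Z. Hunter, C. Pohoata, J. Verstraëte, S. Zhang, Large point-line matchings and small Nikodym sets, arXiv:2601.19879, 2026.

[8] M. Lemmon, Inductive inference of invariant subspaces, *Proceedings of the American Control Conference*, San Francisco, 1993.

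[9] N. Littlestone, Learning quickly when irrelevant attributes abound, *Machine Learning*, 2:285–318, 1988.

[10] D. Maldague, H. Wang, D. Zakharov, Heilbronn's triangle problem in three dimensions, preprint, 2025.

[11] C. Pohoata, The sharp exponent for the minimal distance problem, arXiv:2607.20422, 2026.

[12] D. Preiss, Differentiability of Lipschitz functions on Banach spaces, *Journal of Functional Analysis*, 91:312–345, 1990.

[13] H. Ravanbakhsh, S. Sankaranarayanan, Counter-example guided synthesis of control Lyapunov functions for switched systems, arXiv:1509.03688, 2015.

[14] H. Ravanbakhsh, S. Sankaranarayanan, Learning control Lyapunov functions from counterexamples and demonstrations, *Autonomous Robots*, 43:275–307, 2019.

[15] M. G. Safonov, T.-C. Tsao, The unfalsified control concept and learning, *IEEE Transactions on Automatic Control*, 42:843–847, 1997.

[16] V. I. Utkin, Variable structure systems with sliding modes, *IEEE Transactions on Automatic Control*, 22:212–222, 1977.
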